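# Remainder-Free and Second-Order-Free Training for High-Dimensional PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Losses built from backward stochastic differential equations (BSDEs) train neural PDE solvers without evaluating Hessians. Seo, Lee and Lee (2026) proved that a product of two independent Euler–Maruyama errors reproduces the squared PDE residual up to a remainder $O(\Delta t^{1/2})$, whose constant involves third derivatives of the network. We show that their loss can be arbitrarily small at functions far from the solution. We then construct a second-order-free loss, with the same limiting one-step variance, whose remainder is quadratic in the residual. For uniformly elliptic semilinear equations, its unique minimizer is the exact solution at every step size. It bounds the error of every Lipschitz trial function, including ReLU networks, with no discretization term. Below a step size that is inverse-polynomial in the dimension, the constant in this bound is dimension-free. The bound extends to coupled equations and to compound Poisson jumps.

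## 1 Introduction

Physics-informed neural networks (PINNs) minimize the squared residual of a PDE (Raissi et al., 2019). For a second-order equation this requires the Hessian of the network, which is expensive in high dimension. BSDE solvers instead compare values of the network at consecutive points of a simulated trajectory (Han et al., 2018; Raissi, 2018).

Park and Tu (2025) showed that the resulting Euler–Maruyama (EM) loss does not converge to the residual objective. Their Heun loss does, but it needs second derivatives. So does the PINN loss sampled along forward trajectories (FS-PINNs). Seo, Lee and Lee (2026) removed this need with the Un-EM-BSDE loss. Their consistency theorem states that, for a fixed smooth network, this loss equals the residual objective plus $O(\Delta t^{1/2})$.

**Table 1.** Properties of the training losses.

| Method | Second-order-free | Tends to the residual objective | Zero at the solution for fixed $\Delta t$ |
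|---|---|---|---|
| EM-BSDE | yes | no | no |
| Heun-BSDE | no | yes | no |
| FS-PINNs | no | yes | yes |
| Un-EM-BSDE | yes | yes | no |
| **RS-BSDE (this paper)** | **yes** | **yes** | **yes** |

That theorem leaves two gaps. Its remainder does not vanish at the solution, so the minimizer is displaced. The remainder is also not uniform in the network, so it says nothing about a network obtained by minimizing the loss. Proposition 3.2 shows that both failures occur.

We close both gaps with a random-step loss, RS-BSDE.

- **Consistency.** The remainder becomes $O([R]_1^2\,\Delta t^{1/2})$, where $[R]_1$ is a Lipschitz norm of the residual. No other norm of the network enters (Theorem 4.2(a)).
- **No discretization error.** Under ellipticity, the loss is equivalent to the squared $H^1$ error along the sampled paths, at every step size and for all Lipschitz networks. It bounds the error with a dimension-free constant once $\Delta t\le 1/\mathrm{poly}(d)$ (Theorem 4.2(b), (c)). The number of time steps therefore need not grow with the target accuracy.
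- **Variance and scope.** The limiting one-step variance is that of Un-EM-BSDE (Proposition 4.4). The error bound extends to coupled equations and to jumps, the two directions left open by Seo et al. (Section 5).

## 2 Related Work

**Debiased losses.** Xu and Zhang (2025) average several one-step errors before squaring. Products of independent estimates are used by Hu et al. (2023), Cai et al. (2025) and Seo et al. (2026), and we use them too. Bai et al. (2026) work with exact mean-value identities for Fokker–Planck equations. They point out that such products do not remove truncation error.

**Error estimates for BSDE methods.** The a posteriori bounds of Bender and Steiner (2013), Han and Long (2020) and Cheng et al. (2026) control the squared error by a loss plus a time-discretization term. Cai et al. (2025) obtain first-order accuracy for linear equations, and Han, Ji and Xv (2026) study higher-order multistep regression. Our bound has no additive term. One half of its proof is the usual exponentially weighted energy estimate for BSDEs.

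**Random time steps.** Freezing the coefficients over a random step and correcting by Gaussian integration by parts comes from unbiased simulation (Bally and Kohatsu-Higa, 2015; Henry-Labordère et al., 2017). Step densities that are singular at zero were used to control variance by Andersson and Kohatsu-Higa (2017) and Doumbia et al. (2016). Those methods multiply the correction weights along a path, whereas we use one weight at a time.

Fitting values and gradients to probabilistic representations appears in Chan-Wai-Nam et al. (2019) and Han et al. (2024). Their targets are exact when the forward diffusion can be sampled exactly. To our knowledge, the remainder-free stability estimate along Euler-type paths with variable diffusion is new.

## 3 Preliminary

### 3.1 Problem setup

Write $z=(t,x)\in[0,T]\times\mathbb R^d$ and $h=\Delta t\in(0,1]$. We consider
$$\mathcal Lu:=\partial_tu+\mu\cdot\nabla u+\tfrac12\mathrm{Tr}[\sigma^T(\nabla^2u)\sigma]=\phi_u,\qquad u(T,\cdot)=g,\tag{1}$$
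where $\phi_u(z)=\phi(z,u(z),\nabla u(z))$. Let $dX_t=\mu\,dt+\sigma\,dW_t$ with $X_0=x_0$. The residual and the residual objective are
$$R_u=\mathcal Lu-\phi_u,\qquad J(u)=\frac1T\int_0^T\mathbb E\,R_u(t,X_t)^2\,dt .$$

The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm. For $\alpha\in(0,1]$, let $[f]_\alpha$ be the least number such that
$$|f(z)|\le[f]_\alpha,\qquad |f(z)-f(z')|\le[f]_\alpha\big(|x-x'|+|t-t'|^{1/2}\big)^\alpha .$$

A function $u$ is *admissible* if it is locally Lipschitz with a polynomially growing Lipschitz constant, and $\phi_u$ is measurable with polynomial growth. Where the spatial gradient does not exist, $\nabla u$ is any measurable choice with polynomial growth. An admissible $u$ is *classical* if $\partial_tu$, $\nabla u$ and $\nabla^2u$ are continuous with polynomial growth.

Our assumptions involve constants $1\le\Lambda\le A$.

- **(A1)** $[\mu]_1\le A$ and $[\sigma]_1\le A$.
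- **(A2)** $\sigma$ is invertible and $|\sigma^{-1}|\le A$.
- **(A3)** Equation (1) has a classical solution $u^*$, and $|\phi(z,y,p)-\phi(z,y',p')|\le\Lambda(|y-y'|+|\sigma(z)^T(p-p')|)$.

The Lipschitz condition in (A3) is used only through
$$|\phi_u-\mathcal Lu^*|\le\Lambda\big(|u-u^*|+|\sigma^T\nabla(u-u^*)|\big).\tag{2}$$
Nonlinearities such as $|\nabla u|^2$ or $u^3-u$ are therefore covered when $u$, $u^*$ and their gradients obey a common bound.

Throughout, $K$ denotes a quantity $c\,(dA)^k$ with absolute constants $c,k$. It may change from line to line.

### 3.2 Remaining bias of the Un-EM-BSDE loss

Let $T/h$ be an integer, let $t_n=nh$, and let $\hat X_n$ be the Euler scheme. The EM error is
$$\mathrm{err}^{\rm EM}_n(x)=h^{-1}\big[u(t_{n+1},x+h\mu+\sigma\Delta W)-u-h\phi_u-\nabla u\cdot\sigma\Delta W\big],$$
where unmarked functions are evaluated at $(t_n,x)$.

Write $\mathrm{Shot}_M$ for an average of $M$ independent copies. Un-EM-BSDE multiplies two independent averages, $\mathrm{Shot}_{M_1}$ and $\mathrm{Shot}_{M_2}$, of this error. Its expected loss is
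$$L_{\rm UEM}(u)=\frac hT\sum_{n<T/h}\mathbb E\Big[\big(\mathbb E[\mathrm{err}^{\rm EM}_n(\hat X_n)\mid\hat X_n]\big)^2\Big].$$
We state its consistency theorem in the regularity classes of Park and Tu (2025), whose argument it follows.

**Theorem 3.1 (Seo, Lee and Lee, 2026, Theorem 4.2).** *Suppose that $\mu,\sigma,\phi_u$, and the derivatives of $u$ of order at most two, are bounded and Lipschitz. Then $L_{\rm UEM}(u)=J(u)+O(h^{1/2})$, with a constant depending on these bounds, $d$ and $T$.*

**Proposition 3.2 (Minimizers of the Un-EM-BSDE loss).** *Let $\mu=0$, $\sigma=I$ and $x_0=0$, and fix $h$.*

*(i) Let $\phi_u=u$ and $g=1$, so that $u^*=e^{t-T}$. Then $L_{\rm UEM}(u^*)>0$. Every admissible $u$ with $u(T,\cdot)=g$ and $L_{\rm UEM}(u)=0$ satisfies $u(0,0)=(1+h)^{-T/h}\ne u^*(0,0)$.*

*(ii) Let $\phi_u=|\nabla u|$ or $\phi_u=|\nabla u|^2$, and let $g=0$, so that $u^*=0$. There are smooth functions $u_j$, each satisfying the hypotheses of Theorem 3.1, such that*
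$$u_j(T,\cdot)=0,\qquad|\nabla u_j|\le1,\qquad u_j(0,0)=-T,\qquad L_{\rm UEM}(u_j)\to0 .$$

The proof is in Appendix A.

## 4 Proposed Method

We randomize the step length, add a first-order correction to the EM error, and impose a matching condition on the gradient.

### 4.1 RS-BSDE

**The step.** From $z=(t,x)$ with $t<T$, draw $U$ uniformly on $(0,1)$ and, independently, $\zeta=(\xi,\xi')\sim\mathcal N(0,I_{2d})$. Set
$$\tau=\min\{3hU^2,\,T-t\},\qquad \omega=6hU(1-U)\,\mathbf 1\{3hU^2<T-t\},$$
$$G=\big[\sqrt\tau\,\sigma(z),\ \tau I\big],\qquad z'=\big(t+\tau,\ x+\tau\mu(z)+G\zeta\big).$$
This is an Euler step whose untruncated length has mean $h$. The small extra noise $\tau\xi'$ permits integration by parts even when $\sigma$ is singular.

Write $\mathbb E_z$ for the expectation over one step, and $Df=f(z')-f(z)$. Define
$$F=\Big[\frac{D\sigma}{\sqrt\tau},\ \frac{D\sigma\,(D\sigma)^T}{2\tau}-I\Big]\in\mathbb R^{d\times2d},\qquad w_i=\sum_{k=1}^{2d}\Big(F_{ik}\zeta_k-\frac{\partial F_{ik}}{\partial\zeta_k}\Big).$$
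The weight $w$ uses first spatial derivatives of $\sigma$ at $z'$, which exist almost surely. For constant $\sigma$ it equals $-\xi'$.

**The one-step errors.** Put
$$\mathrm{em}=Du-\tau\phi_u(z)-\nabla u(z)\cdot G\zeta,\qquad \mathrm{cor}=D\mu\cdot\nabla u(z')+w\cdot D\nabla u-D\phi_u .$$
Let $\widetilde{\mathrm{em}}$ be computed like $\mathrm{em}$ from an independent draw $(\tilde U,\tilde\zeta)$, in which $\tilde U$ has density $3v^2$ on $(0,1)$. The value and gradient errors are
$$\mathrm{err}^0=\frac{\widetilde{\mathrm{em}}}{3h\tilde U^2}+\frac\omega h\,\mathrm{cor},$$
$$\mathrm{err}^1=\frac1h\Big[\sigma(z)^TD\nabla u+\frac{\omega}{\sqrt\tau}\Big(\mathrm{cor}\cdot\xi-\frac{(D\sigma)^TD\nabla u}{\sqrt\tau}\Big)\Big].$$
Denote their means by $r(z)=\mathbb E_z\mathrm{err}^0$ and $q(z)=\mathbb E_z\mathrm{err}^1$.

**Algorithm 1 (RS-BSDE loss).**

1. Start from $Z_0=(0,x_0)$. Repeat the step to obtain $Z_1,\dots,Z_N$, stopping when time $T$ is reached.
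2. At each $Z_n$ with $n<N$, draw two independent groups of $M_1$ and $M_2$ shots and form
$$\hat\ell(Z_n)=\mathrm{Shot}_{M_1}[\mathrm{err}^0]\,\mathrm{Shot}_{M_2}[\mathrm{err}^0]+h^{3/2}\,\mathrm{Shot}_{M_1}[\mathrm{err}^1]\cdot\mathrm{Shot}_{M_2}[\mathrm{err}^1].$$
3. Return $\frac hT\sum_{n<N}\hat\ell(Z_n)$ and the terminal penalty $(|u-g|^2+|\nabla u-\nabla g|^2)(Z_N)$.

A shot needs two new values and one new gradient of $u$, and $\mathbb EN\le T/h+3$. No second derivative is evaluated.

Let $L_{\rm RS}(u)$ and $L_T(u)$ be the expectations of the two outputs. With $\|f\|^2=h\,\mathbb E\sum_{n<N}|f(Z_n)|^2$, independence gives
$$T\,L_{\rm RS}(u)=\|r\|^2+h^{3/2}\|q\|^2 .$$
With $e=u-u^*$, the total loss and the error are
$$\mathcal E(u)=T\,L_{\rm RS}(u)+L_T(u),\qquad \mathrm{Err}(u)=|e(0,x_0)|^2+\|e\|^2+\|\sigma^T\nabla e\|^2+L_T(u).$$

**Lemma 4.1 (Exact one-step identities).** *Assume (A1), and let $u$ be classical. For every $h\le1$,*
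$$r(z)=\frac1h\,\mathbb E_z\big[\omega R_u(z')\big],\qquad q(z)=\frac1h\,\mathbb E_z\big[\omega\tau^{-1/2}\xi\,R_u(z')\big].$$

**Theorem 4.2 (Consistency and exactness of the RS-BSDE loss).** *Assume (A1), and let $h\le 1$.*

*(a) For every classical $u$ with $[R_u]_\alpha<\infty$,*
$$|L_{\rm RS}(u)-J(u)|\le C(d,A,T)\,[R_u]_\alpha^2\;h^{\alpha/2}.$$

*(b) Assume also (A2) and (A3). There is $C_h=C(d,A,T,h)$ such that, for every admissible $u$,*
$$C_h^{-1}\,\mathrm{Err}(u)\le\mathcal E(u)\le Kh^{-2}\,\mathrm{Err}(u).$$
*In particular, $u^*$ is the unique minimizer of $\mathcal E$.*

*(c) There are absolute constants $c,k$ such that, under the assumptions of (b), if*
$$h\le h_0:=c^{-1}(dA)^{-k}e^{-c\Lambda^2T},$$
*then every admissible $u$ satisfies*
$$\mathrm{Err}(u)\le c\,e^{c\Lambda^2T}\,\mathcal E(u).$$

Under the hypotheses of Theorem 3.1 we have $[R_u]_1<\infty$. Part (a) then gives the conclusion of that theorem, with a remainder that vanishes quadratically with the residual. By Proposition 3.2, all three parts are false for $L_{\rm UEM}$.

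The main difficulty is in (c). The weight $w$ does not shrink with $h$ and grows with $d$, so a direct Gronwall argument gives a constant exponential in a power of $d$. However, $w$ multiplies only the *increment* of $\nabla e$. The gradient condition forces these increments to be small on average, even when $u$ has no second derivatives.

Combining (b) and (c) gives the following.

**Corollary 4.3 (Quasi-optimality).** *Assume (A1)–(A3) and fix $h=h_0$. Let $\mathcal U$ be any class of admissible functions, and let $\hat u\in\mathcal U$ satisfy $\mathcal E(\hat u)\le\inf_{\mathcal U}\mathcal E+\eta$. Then*
$$\mathrm{Err}(\hat u)\le c\,e^{c\Lambda^2T}\Big(Kh_0^{-2}\inf_{u\in\mathcal U}\mathrm{Err}(u)+\eta\Big).$$

**Remark.** Assumption (A2) cannot be dropped from (b) or (c). Take $\mu,\sigma,\phi,g,x_0$ all zero and $u=(T-t)e^{-|x|^2/\delta^2}$. Lemma 4.1 and dominated convergence give $\mathcal E(u)\to0$ as $\delta\to0$, while $e(0,0)=T$.

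Lemma 4.1 and Theorem 4.2 are proved in Appendices B and C.

### 4.2 Variance of the RS-BSDE loss

**Proposition 4.4.** *Under (A1), $\hat\ell(z)$ has finite variance for every admissible $u$. Under the hypotheses of Theorem 3.1, fix $z$ with $t<T$ and put $v=\frac12\mathrm{Tr}[(\sigma^T(\nabla^2u)\sigma)^2](z)$. Then, as $h\to0$,*
$$\mathbb V[\hat\ell(z)]=\Big(\frac1{M_1}+\frac1{M_2}\Big)R_u(z)^2\,v+\frac{v^2}{M_1M_2}+O(h^{1/2}).$$

This is the expansion that Seo et al. obtain for Un-EM-BSDE. Their limiting variance comparisons therefore apply to RS-BSDE as well. The proof is in Appendix D.

## 5 Extensions to Complex Dynamics

**Coupled equations.** Let the coefficients be $\tilde\mu(z,u(z))$ and $\tilde\sigma(z,u(z))$. Here $\tilde\mu$ and $\tilde\sigma$ are bounded and Lipschitz, and $\tilde\sigma$ is $C^1$ with a bounded inverse. Run Algorithm 1 with the trial function inserted in the coefficients. The weight $w$ then involves only $u$ and $\nabla u$.

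**Proposition 5.1.** *Suppose that $\phi$ is Lipschitz in $(u,\nabla u)$, uniformly in $z$. Suppose also that the coupled equation has a classical solution with $\nabla u^*$ and $\nabla^2u^*$ bounded. Then Theorem 4.2(c) holds for every Lipschitz $u$. The constant $\Lambda$ does not depend on $u$, and $1/h_0$ depends polynomially on the Lipschitz constant of $u$.*

**Jumps.** Replace $\mathcal L$ by $\mathcal L+\mathcal I$, where
$$\mathcal Iu(z)=\nu\,\mathbb E[u(z+\Gamma)-u(z)].$$
The rate satisfies $0\le\nu\le A$, and the random spatial shift $\Gamma$ has all moments. Let $3\nu h\le1$. After each step, the trajectory moves on from $z'$ to $z'+\Gamma$ with probability $\nu\omega$. To $\mathrm{err}^0$ and $\mathrm{err}^1$ we add, respectively,
$$\frac{\nu\omega}h\big(u(z'+\Gamma)-u(z')\big),\qquad \frac{\nu\omega}h\,\sigma(z)^T\big(\nabla u(z'+\Gamma)-\nabla u(z')\big).$$

**Proposition 5.2.** *With these changes, Lemma 4.1 and Theorem 4.2(c) hold for the equation $(\mathcal L+\mathcal I)u=\phi_u$.*

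Both proofs are in Appendix E.

## 6 Conclusion

A second-order-free loss can have the exact PDE solution as its only minimizer, and can bound the error of a Lipschitz network without a discretization term. Relative to Un-EM-BSDE, each shot needs one more value and one gradient of the network, together with first derivatives of $\sigma$.

For a fixed function with nonzero residual, the exponent $1/2$ of Theorem 3.1 is unchanged. Our results concern the expected loss and the one-step variance, and do not address the optimization. The threshold $h_0$ is conservative, and we report no experiments. Unbounded coefficients and jumps of infinite activity are not treated.

## Appendix A. Proof of Proposition 3.2

(i) At $u^*$ the EM error equals $e^{t_n-T}\big((e^h-1)/h-1\big)>0$. If $L_{\rm UEM}(u)=0$, then
$$(1+h)\,u(t_n,\hat X_n)=\mathbb E[u(t_{n+1},\hat X_{n+1})\mid\hat X_n]$$
for every $n$. Taking expectations and iterating gives $u(0,0)=(1+h)^{-T/h}$.

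(ii) We smooth the familiar sawtooth solutions of the eikonal equation. Let
$$v_j(y)=j^{-1}\int_0^{jy}\tanh(j\cos s)\,ds .$$
The integrand has mean zero over a period, so $|v_j|\le\pi/j$. Also $|v_j'|\le1$ and $v_j'(0)\to1$. Outside a fraction $O(j^{-1/2})$ of each period we have $|v_j'|\ge\tanh\sqrt j$. Hence $|v_j'|\to1$ in probability under every nondegenerate Gaussian law.

Choose a smooth $\chi:[0,T]\to[0,1]$ with $\chi=1$ on $[0,T-h]$ and $\chi(T)=0$. Put $u_j=t-T+\chi(t)v_j(x_1)$. For $\phi_u=|\nabla u|^m$ with $m\in\{1,2\}$,
$$\mathbb E\,\mathrm{err}_n^{\rm EM}(x)=1-|v_j'(x_1)|^m+O\big(1/(jh)\big),$$
uniformly in $x$ and $n$. Bounded convergence gives $L_{\rm UEM}(u_j)\to0$. The other properties are immediate. ∎

## Appendix B. Proof of Lemma 4.1

### B.1 Elementary facts

For $s<\min\{3h,T-t\}$ we have $\mathbb P(\tau>s)=1-\sqrt{s/(3h)}$. The substitution $s=3hv^2$ gives, for integrable $f$,
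$$\mathbb E\int_0^\tau f(s)\,ds=\mathbb E[\omega f(\tau)].\tag{3}$$
Thus $\mathbb E\omega=\mathbb E\tau\le h$, with equality when $T-t\ge3h$. From the definitions,
$$\tau\le3h,\qquad\omega\le\tfrac32h,\qquad\omega/\sqrt\tau\le4\sqrt h.\tag{4}$$

By (A1), $|G|\le K\sqrt\tau$ and $|\partial_{\zeta_k}D\sigma|\le K\sqrt\tau$. It follows that
$$|D\mu|+|D\sigma|\le K\sqrt\tau\,(1+|\zeta|),\qquad|w|\le K(1+|\zeta|)^3.\tag{5}$$

For admissible $u$, $|\widetilde{\mathrm{em}}|$ is at most $\sqrt h\,\tilde U$ times a polynomial in $|x|$ and $|\tilde\zeta|$. Since $\mathbb E\tilde U^{-2}=3$, bounds (4) and (5) show that both one-step errors have finite second moments. These moments grow at most polynomially in $x$.

The untruncated step lengths are i.i.d., have mean $h$ and are at most $3h$. By Wald's identity, the expected number of steps from time $t$ is at most $(T-t)/h+3$.

Moreover, $N$ has exponential tails and each spatial increment has uniformly bounded moments of every order. Therefore
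$$\mathbb S[f]:=\mathbb E\sum_{n<N}f(Z_n)$$
converges absolutely whenever $f$ has polynomial growth. The Markov property gives
$$\mathbb S[\mathbb E_zDf]=\mathbb Ef(Z_N)-f(Z_0).\tag{6}$$

### B.2 The identities

We prove slightly more. Replace $\phi_u$ in the one-step errors by any measurable $\psi$ with polynomial growth. We show that Lemma 4.1 holds with $R=\mathcal Lu-\psi$.

Let $\mu_0=\mu(z)$ and $\sigma_0=\sigma(z)$. Let $z_s$ be the point $z'$ when $\tau=s$, and put
$$\mathcal L_s=\partial_t+\mu_0\cdot\nabla+\tfrac12\mathrm{Tr}\big[(\sigma_0\sigma_0^T+2sI)\nabla^2\big].$$
The spatial part of $z_s$ has the law of $x+s\mu_0+\sigma_0W_s+\int_0^s\sqrt{2\varrho}\,dW'_\varrho$, where $W'$ is an independent Brownian motion. For any spatial shift $a$, Itô's formula gives
$$\mathbb Eu(z_s+a)-u(z+a)=\int_0^s\mathbb E\,\mathcal L_\varrho u(z_\varrho+a)\,d\varrho .$$

Take $a=\varepsilon\sigma_0v$ with $v\in\mathbb R^d$. This shift replaces $\xi$ by $\xi+\varepsilon v/\sqrt\varrho$. The $\varepsilon$-derivative of the integrand is therefore
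$$\varrho^{-1/2}\,\mathbb E[(v\cdot\xi)\,\mathcal L_\varrho u(z_\varrho+a)].$$
This is $O(\varrho^{-1/2})$ uniformly in $|\varepsilon|\le1$, so we may differentiate under the integral. Applying (3) to the identity and to its derivative at $\varepsilon=0$ gives
$$\mathbb E_zDu=\mathbb E_z[\omega\,\mathcal L_\tau u(z')],\qquad\sigma_0^T\,\mathbb E_zD\nabla u=\mathbb E_z[\omega\tau^{-1/2}\xi\,\mathcal L_\tau u(z')].\tag{7}$$

Next, $FG^T=D\sigma\,\sigma_0^T+\frac12D\sigma(D\sigma)^T-\tau I$. Since $\nabla^2u$ is symmetric,
$$(\mathcal L-\mathcal L_\tau)u(z')=D\mu\cdot\nabla u(z')+\sum_{i,k}F_{ik}\,\partial_{\zeta_k}(D\partial_iu).$$
Condition on $U$ and integrate by parts in $\zeta$, once as written and once after multiplying by $\xi_j$. This is valid because $F$ is locally Lipschitz in $\zeta$ and all terms grow polynomially. We obtain
$$\mathbb E[\mathrm{cor}\mid U]=\mathbb E\big[\big((\mathcal L-\mathcal L_\tau)u-\psi\big)(z')\mid U\big]+\psi(z),$$
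$$\mathbb E\Big[\mathrm{cor}\cdot\xi-\frac{(D\sigma)^TD\nabla u}{\sqrt\tau}\,\Big|\,U\Big]=\mathbb E\big[\xi\,\big((\mathcal L-\mathcal L_\tau)u-\psi\big)(z')\mid U\big].$$

Finally, the density of $\tilde U$ gives
$$\mathbb E\big[\widetilde{\mathrm{em}}/(3\tilde U^2)\big]=\mathbb E\,\mathrm{em}=\mathbb E_zDu-\psi(z)\,\mathbb E\tau .$$
The two terms containing $\psi(z)$ cancel because $\mathbb E\omega=\mathbb E\tau$. Combining these formulas with (7) proves both identities. ∎

The same integration by parts, applied to a constant vector, shows that
$$\mathbb E[w\mid U]=0,\qquad\mathbb E\big[\xi w^T-(D\sigma)^T/\sqrt\tau\mid U\big]=0.\tag{8}$$

## Appendix C. Proof of Theorem 4.2

### C.1 Part (a)

Write $R=R_u$ and $\rho=[R]_\alpha$. Let $C$ depend only on $d,A,T$.

Lemma 4.1 gives $|r|\le\rho$. By Bessel's inequality, $|\mathbb E[\xi R(z')\mid U]|\le\rho$. Hence (4) gives $h^{3/2}|q|^2\le16\rho^2h^{1/2}$.

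If $T-t\ge3h$, then $\mathbb E\omega=\mathbb E\tau=h$, and so $|r(z)-R(z)|\le C\rho h^{\alpha/2}$. The expected number of points $Z_n$ with $0<T-t_n<3h$ is at most $6$. At each of them, $|hr^2-R^2\,\mathbb E_z\tau|\le h\rho^2$. Therefore
$$\Big|T\,L_{\rm RS}(u)-\mathbb E\sum_{n<N}(t_{n+1}-t_n)R(Z_n)^2\Big|\le C\rho^2h^{\alpha/2}.\tag{9}$$

Condition on the time grid, which is independent of the Gaussian variables. Realize $\sqrt{\tau_n}\xi_n$ as the increments of $W$. For $t\in[t_n,t_{n+1})$, let $\bar X_t$ be the spatial part of $Z_n$, and put $\epsilon(t)=\mathbb E|X_t-\bar X_t|^2$.

We have $\mathbb E|X_t-X_{t_n}|^2\le Ch$ and $\mathbb E|\sum_{j<n}\tau_j\xi_j'|^2\le3dTh$. Subtracting the two dynamics and using (A1) and the Itô isometry gives
$$\epsilon(t)\le Ch+C\int_0^t\epsilon(s)\,ds .$$
By Gronwall's lemma, $\epsilon\le Ch$, uniformly in the grid. Consequently
$$\mathbb E|R(t,X_t)^2-R(Z_n)^2|\le C\rho^2h^{\alpha/2}\qquad\text{for }t\in[t_n,t_{n+1}).$$
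Integrating in $t$, averaging over the grid and using (9) proves (a). ∎

### C.2 The error equations

Let $u$ be admissible, and put
$$e=u-u^*,\qquad p=\nabla e,\qquad\psi=\phi_u-\mathcal Lu^*,\qquad y=(e^2+|\sigma^Tp|^2)^{1/2}.$$
A prime on a function denotes evaluation at $z'$, and $t'=t+\tau$. By (A2), $|p|\le Ay$. By (2), $|\psi|\le\Lambda(|e|+|\sigma^Tp|)$.

The one-step errors are linear in the pair $(u,\phi_u)$. By Appendix B.2, their means vanish for the pair $(u^*,\mathcal Lu^*)$. Subtracting, with $B=D\mu\cdot p'+w\cdot Dp-\psi'$, we obtain
$$h\,r=\mathbb E_zDe+\mathbb E_z[\omega B],\tag{10}$$
$$h\,q=\sigma^T\mathbb E_zDp+\mathbb E_z\Big[\frac\omega{\sqrt\tau}\Big(B\xi-\frac{(D\sigma)^TDp}{\sqrt\tau}\Big)\Big].\tag{11}$$
Only $u^*$ has been differentiated twice.

We also use the terminal term
$$b(z)=\mathbb E_z\big[\mathbf 1\{t'=T\}(e'^2+|p'|^2)\big],$$
which satisfies $\mathbb S[b]=L_T$.

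### C.3 Part (b)

By (8), $Dp$ may be replaced by $p'$ in the terms of (10) and (11) that carry the factor $\omega$. By (4) and (5), those terms are then bounded by $K\,\mathbb E_z[(1+|\zeta|)^4y']$.

*Upper bound.* It follows that
$$h^2(r^2+|q|^2)\le K(y^2+\mathbb E_zy'^2).$$
Since $\mathbb S[\mathbb E_zy'^2]\le\mathbb S[y^2]+KL_T$, summing gives $\mathcal E\le Kh^{-2}\,\mathrm{Err}$.

*Lower bound.* Solving (10) and (11) for $e(z)$ and $\sigma^Tp(z)$ gives
$$y\le|r|+|q|+K\,\mathbb E_z[(1+|\zeta|)^4y'].$$
On $\{t'<T\}$ we have $\tau=3hU^2$. For any $\gamma>0$, the Cauchy–Schwarz inequality therefore gives
$$y^2\le K(r^2+|q|^2+b)+K\,\mathbb E\big[e^{-3\gamma hU^2}\big]\;\mathbb E_z\big[e^{\gamma\tau}y'^2\mathbf 1\{t'<T\}\big].$$
Choose $\gamma=\gamma(d,A,h)$ so that $K\,\mathbb Ee^{-3\gamma hU^2}\le\frac12$. Multiply by $e^{\gamma t}$ and apply $\mathbb S$. The last term contributes at most $\frac12\mathbb S[e^{\gamma t}y^2]$, which is finite and can be absorbed. Hence
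$$\mathbb S[y^2]\le Ke^{\gamma T}h^{-5/2}\,\mathcal E .$$
Since $\mathrm{Err}\le2\,\mathbb S[y^2]+L_T$, the lower bound follows.

*Uniqueness.* We have $\mathcal E(u^*)=0$. The measure $f\mapsto\mathbb S[f]$ charges every nonempty open subset of $(0,T)\times\mathbb R^d$, and $e$ is continuous. So $\mathcal E(u)=0$ forces $u=u^*$. ∎

### C.4 Part (c)

Define
$$V(z)=\mathbb E_z(De)^2,\qquad P(z)=\mathbb E_z|Dp|^2,$$
$$\mathcal Y=h\,\mathbb S[y^2],\qquad\mathcal V=\mathbb S[V],\qquad\mathcal P=h\,\mathbb S[P].$$
The three sums are finite by Appendix B.1.

**Step 1: the drifts of $e$ and $p$.** We have
$$|\psi'|\le2\Lambda y+\Lambda\big(|De|+|D\sigma||p|+A|Dp|\big).$$
Insert this in (10) and (11). Using (4), (5), $\mathbb E\omega\le h$, (A2) and the Cauchy–Schwarz inequality, we get
$$|\mathbb E_zDe|\le h|r|+2\Lambda hy+Kh\big(\sqrt h\,y+\sqrt V+\sqrt P\big),\tag{12}$$
$$|\mathbb E_zDp|\le Kh|q|+K\sqrt h\,\big(y+\sqrt V+\sqrt P\big).\tag{13}$$

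**Step 2: the increments of $p$ are small.** Apply (6) to $|p|^2$, noting that $D|p|^2=|Dp|^2+2p\cdot Dp$. This gives
$$\mathbb S[P]\le L_T+2\,\mathbb S\big[|p|\,|\mathbb E_zDp|\big].$$
Multiply by $h$ and use (13):
$$\mathcal P\le hL_T+Kh\sqrt{\mathcal Y}\,\|q\|+K\sqrt h\,(\mathcal Y+h\mathcal V+\mathcal P).$$
By the definition of the loss, $h\|q\|\le h^{1/4}\sqrt{\mathcal E}$. When $K\sqrt h\le\frac12$, we can absorb $\mathcal P$ and obtain
$$\mathcal P\le Kh^{1/4}(\mathcal Y+\mathcal V+\mathcal E).\tag{14}$$

**Step 3: two local inequalities.** We claim that
$$h|\sigma^Tp|^2\le6V+Kh(P+b),\qquad he^2\le6\,\mathbb E_z[\tau e'^2]+Kh(V+b).\tag{15}$$

Suppose first that $T-t\ge3h/4$. Then $\tau\ge3h/4$ on $\{U\ge\frac12\}$, so $\mathbb E\tau\ge3h/8$. Gaussian integration by parts, valid for locally Lipschitz $e$, gives
$$\mathbb E[\xi\,De\mid U]=\sqrt\tau\,\sigma^T\big(p+\mathbb E[Dp\mid U]\big).$$
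By Bessel's inequality and $|a+a'|^2\ge\frac12|a|^2-|a'|^2$,
$$V\ge\tfrac{3h}{16}|\sigma^Tp|^2-3hA^2P .$$
The same elementary inequality gives $\mathbb E_z[\tau e'^2]\ge\frac{3h}{16}e^2-3hV$. These two bounds imply (15).

Suppose next that $T-t<3h/4$. Then $t'=T$ with probability at least $\frac12$. Hence $|p|^2\le4(P+b)$ and $e^2\le4(V+b)$, and (15) holds again.

**Step 4: the energy estimate.** Let $\beta=600\Lambda^2$. Since $e^{\beta\tau}\ge1+\beta\tau$,
$$\mathbb E_z[e^{\beta\tau}e'^2]-e^2\ge\beta\,\mathbb E_z[\tau e'^2]+V-2|e|\,|\mathbb E_zDe|.\tag{16}$$
By (12) and $4\Lambda|e|y\le y^2/24+96\Lambda^2e^2$,
$$2|e|\,|\mathbb E_zDe|\le hr^2+(2+96\Lambda^2)he^2+\tfrac1{24}hy^2+Kh(hy^2+V+P).$$
By (15), and because $\beta\le K$,
$$\beta\,\mathbb E_z[\tau e'^2]+V\ge100\Lambda^2he^2+\tfrac1{12}h|\sigma^Tp|^2+\tfrac12V-Kh(V+P+b).$$
Since $\Lambda\ge1$, the right side of (16) is at least
$$\tfrac1{24}hy^2+\tfrac12V-hr^2-Kh(hy^2+V+P+b).$$
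When $Kh\le\frac1{48}$, it is therefore at least
$$\tfrac1{48}(hy^2+V)-hr^2-KhP-b .$$
Multiply (16) by $e^{\beta t}$ and apply (6) to the function $e^{\beta t}e(t,x)^2$. This yields
$$e(Z_0)^2+\tfrac1{48}(\mathcal Y+\mathcal V)\le e^{\beta T}\big(2L_T+\|r\|^2+K\mathcal P\big)\le e^{\beta T}(2\mathcal E+K\mathcal P).$$

**Step 5: conclusion.** Insert (14) in the last inequality. When $Ke^{\beta T}h^{1/4}\le\frac1{96}$, we obtain
$$e(Z_0)^2+\tfrac1{96}(\mathcal Y+\mathcal V)\le3e^{\beta T}\mathcal E .$$
Hence $\mathrm{Err}=e(Z_0)^2+\mathcal Y+L_T\le289\,e^{\beta T}\mathcal E$. All the smallness conditions used above hold when $h\le(Ke^{4\beta T})^{-1}$. ∎

## Appendix D. Proof of Proposition 4.4

The two groups of shots are independent, and they are square-integrable by Appendix B.1. So $\hat\ell(z)$ has finite variance.

Now assume the hypotheses of Theorem 3.1 and take $3h<T-t$. Put $H=\sigma^T(\nabla^2u)\sigma$ at $z$. Taylor's formula gives, in $L^2$,
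$$\frac{\widetilde{\mathrm{em}}}{3h\tilde U^2}=Q+O(h^{1/2}),\qquad Q=R_u(z)+\tfrac12(\tilde\xi^TH\tilde\xi-\mathrm{Tr}H).$$
By (5), $\mathrm{cor}$ and $D\nabla u$ are $O(h^{1/2})$ in every $L^m$ with $m<\infty$. Thus, in $L^2$,
$$\mathrm{err}^0=Q+O(h^{1/2}),\qquad h^{3/4}\mathrm{err}^1=O(h^{1/4}).$$
By independence of the groups, $\hat\ell(z)=\mathrm{Shot}_{M_1}[Q]\,\mathrm{Shot}_{M_2}[Q]+O(h^{1/2})$ in $L^2$. The variable $Q$ has mean $R_u(z)$ and variance $v$. The product therefore has variance
$$\big(R_u^2+v/M_1\big)\big(R_u^2+v/M_2\big)-R_u^4,$$
which is the stated expression. ∎

## Appendix E. Proofs of Propositions 5.1 and 5.2

**Proposition 5.1.** Fix $u$, and set $\mu(z)=\tilde\mu(z,u(z))$ and $\sigma(z)=\tilde\sigma(z,u(z))$. These satisfy (A1) and (A2), with $A$ growing at most linearly in the Lipschitz constant of $u$. Let $\mathcal L$ be the corresponding operator, and put $\tilde a=\tilde\sigma\tilde\sigma^T$. Then
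$$\mathcal Lu^*=\phi_{u^*}+\big(\tilde\mu(z,u)-\tilde\mu(z,u^*)\big)\cdot\nabla u^*+\tfrac12\mathrm{Tr}\big[\big(\tilde a(z,u)-\tilde a(z,u^*)\big)\nabla^2u^*\big].$$
Hence (2) holds with $\Lambda$ independent of $u$. We enlarge $A$ so that $A\ge\Lambda$. Appendices C.2 and C.4 use only (A1), (A2), inequality (2), and the fact that $u^*$ is classical with terminal value $g$. They therefore apply unchanged. ∎

**Proposition 5.2.** The two added terms have means
$$h^{-1}\mathbb E_z[\omega\,\mathcal Iu(z')]\qquad\text{and}\qquad h^{-1}\sigma(z)^T\mathbb E_z[\omega\nabla\mathcal Iu(z')].$$
By Gaussian integration by parts, the second equals $h^{-1}\mathbb E_z[\omega\tau^{-1/2}\xi\,\mathcal Iu(z')]$. This proves Lemma 4.1 with $R_u=(\mathcal L+\mathcal I)u-\phi_u$.

Let $z''$ be the point after the possible jump. For every $f$ of polynomial growth,
$$\mathbb E_zf(z'')=\mathbb E_zf(z')+\mathbb E_z[\omega\,\mathcal If(z')].$$
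So (10) and (11) hold with $\psi=\phi_u-(\mathcal L+\mathcal I)u^*$, provided the leading terms $\mathbb E_zDe$ and $\mathbb E_zDp$ are taken to $z''$. The terms carrying $\omega$ are still evaluated at $z'$. Identity (6) also holds with increments to $z''$.

Define $V$ and $P$ by the increments to $z''$. Given $(U,\zeta)$, there is no jump with probability at least $\frac12$. The increments to $z'$ therefore have second moments at most $2V$ and $2P$. A step that reaches time $T$ has no jump, since $\omega=0$ there.

It follows that (12)–(14), (16) and the second inequality in (15) hold with $z''$ as the next point. The first inequality in (15) holds with $12V$ in place of $6V$. In Step 4, take $\beta=1200\Lambda^2$ and use $4\Lambda|e|y\le y^2/48+192\Lambda^2e^2$. Steps 4 and 5 then go through with the fractions $\frac1{12},\frac1{24},\frac1{48},\frac1{96}$ halved. ∎
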